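# A Short Proof of the Yan–Ishii Convergence Theorem for Distributed Parameter Estimation in Time-varying Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the diffusion estimator of Yan and Ishii, in which sensors use dynamic regressor extension and mixing (DREM) to identify a common parameter from noisy observations. Their main theorem gives mean-square convergence for bounded deterministic regressors that satisfy a cooperative persistent excitation (PE) condition. It assumes digraphs that are jointly strongly connected over windows of fixed length, edge weights and self-weights bounded away from zero, and non-increasing stepsizes that are square-summable but not summable. We give a short, self-contained proof. The transition matrix of the error is nonnegative, so one inequality for its row sums shows that past errors are forgotten. The remaining noise is bounded by a tail of the series of squared stepsizes. No Lyapunov decomposition, case distinction or stochastic approximation lemma is needed. The weights need only be row stochastic, and each sensor's noise need only be zero-mean and uncorrelated in time, with bounded variance. The same argument covers the adapt-then-combine estimator and, under the other hypotheses, identifies the necessary and sufficient excitation condition.

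## 1 Introduction

Recovering the parameter of a linear regression from streaming data is a basic task in system identification and adaptive control (Goodwin & Sin (2014)). When the data are spread over a sensor network, one sensor alone may see too little to succeed. Diffusion algorithms address this by alternating local updates with averaging among neighbors (Lopes & Sayed (2008)). Excitation can then be required of the network as a whole, as in the cooperative conditions of Chen et al. (2014) and Xie & Guo (2018).

The DREM procedure of Aranovskiy et al. (2017) reduces a vector regression to scalar ones. Matveev et al. (2022) combined it with diffusion over switching digraphs in the noise-free case. Yan & Ishii (2023) then admitted Gaussian observation noises and proved that, with vanishing stepsizes and a cooperative PE condition, all estimates converge in mean square. Their proof, the only one we know, rests on five auxiliary lemmas. It splits a quadratic Lyapunov function into an average part and a variance part, and treats two scenarios according to their relative size. A lemma of Polyak (1987) concludes the argument.

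Another group of works treats noise-free averaging systems in the maximum norm. Safavi & Khan (2014) cut a product of substochastic matrices into blocks and bound the row sums of each block. Proskurnikov et al. (2020) study sequences dominated by an averaging iteration. Closest to our setting, Yan, Li & Ishii (2023, Lemmas 3 and 4) state that the largest error of a resilient DREM estimator contracts over a time window. There the digraph is fixed, the stepsize is constant, and there is no noise.

We borrow the maximum-norm viewpoint from these works and apply it to the transition matrix of the noisy problem. The contributions are as follows.

(1) We prove Theorem 1 of Yan & Ishii (2023) from a classical connectivity fact, one row-sum inequality and one variance bound. All three are proved here. Table 1 compares the two proofs.

(2) Two hypotheses turn out to be unnecessary. Row stochastic weights suffice in place of doubly stochastic ones. Zero-mean, temporally uncorrelated noises of bounded variance suffice in place of i.i.d. Gaussian ones. The other hypotheses, including bounded deterministic regressors, are unchanged.

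(3) For the same networks and noises, bounded deterministic regressors, and square-summable stepsizes in $(0,1]$, the argument gives an excitation condition that is necessary and sufficient for convergence from every initial estimate.

| | Yan & Ishii (2023) | This paper |
|---|---|---|
| Quantity that contracts | Quadratic function of the random error | Row sums of a deterministic matrix |
| Contraction argument | Two scenarios, using a sign lemma and a perturbation estimate | One inequality (Lemma 2) |
| Treatment of noise | Mean-square recursion and Polyak's lemma | Tail of $\sum_k\alpha^2(k)$ |
| Weights | Doubly stochastic | Row stochastic |

*Table 1. Comparison of the two proofs.*

Sections 2 and 3 recall the model and the estimator. Section 4 contains the proof, in Section 4.4, and its consequences. Section 5 gives an example that delimits the theorem, and Section 6 concludes.

*Notations:* A prime denotes transposition, $v^\ell$ is the $\ell$-th entry of a vector $v$, and $\mathbf 1$ is the all-ones vector. Inequalities between vectors or matrices hold entrywise. For a matrix $P$ with entries $[P]_{ij}$, we use the submultiplicative norm $\|P\|_\infty=\max_i\sum_j|[P]_{ij}|$. If $P\ge0$, this is the largest entry of $P\mathbf 1$. For a real random variable $X$, we write $\|X\|_{L_2}=(\mathbb E[X^2])^{1/2}$.

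## 2 Problem Formulation

### 2.1 Preliminaries on graph theory

The sensors are indexed by $\mathcal V=\{1,\dots,n\}$. Their communication at time $k$ is described by a given nonnegative matrix $A(k)=[a_{ij}(k)]$. The digraph $\mathcal G(k)$ has an edge from $j$ to $i$ exactly when $a_{ij}(k)>0$. We write $\mathcal G(k_1,k_2)$ for the digraph that contains all edges of $\mathcal G(k_1),\dots,\mathcal G(k_2)$. If it is strongly connected, then every nonempty proper subset of $\mathcal V$ has an edge leaving it.

### 2.2 Distributed parameter estimation problem

Sensor $i$ observes

$$y_i(k)=\theta'\phi_i(k)+w_i(k),\qquad k\ge0, \tag{1}$$

where $\theta\in\mathbb R^d$ is unknown. As in Yan & Ishii (2023, Remark 2), the regressors $\phi_i(k)\in\mathbb R^d$ are prescribed, noise-free signals, that is, they are deterministic.

In that paper $\{w_i(k)\}$ is i.i.d. Gaussian with mean zero and variance $R_i$. We use only that

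$$\mathbb E[w_i(k)]=0,\qquad \mathbb E[w_i(k)^2]\le R_i,\qquad \mathbb E[w_i(k)w_i(t)]=0\quad(k\ne t). \tag{2}$$

The noises of different sensors may depend on each other in any way.

## 3 Estimation Algorithm

The constructions in this section are those of Yan & Ishii (2023).

### 3.1 Stochastic dynamic regressor extension and mixing (DREM)

Let $\Phi_i(k)$ be the $d\times d$ matrix with rows $\phi_i(k)',\dots,\phi_i(k-d+1)'$. With $\operatorname{adj}$ denoting the adjugate, put

$$\begin{aligned}
\delta_i(k)&=\det\Phi_i(k),\\
\overline y_i(k)&=\operatorname{adj}(\Phi_i(k))\,[y_i(k),\dots,y_i(k-d+1)]',\\
\overline w_i(k)&=\operatorname{adj}(\Phi_i(k))\,[w_i(k),\dots,w_i(k-d+1)]'.
\end{aligned} \tag{3}$$

Signals at negative times are set to zero. This convention does not affect Theorem 1, whose proof can start at an arbitrarily late time. Since $\operatorname{adj}(\Phi)\Phi=\det(\Phi)I$, the model (1) gives

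$$\overline y_i^\ell(k)=\delta_i(k)\theta^\ell+\overline w_i^\ell(k),\qquad \ell=1,\dots,d. \tag{4}$$

### 3.2 The combine-then-adapt (CTA) algorithm

Fix constants $\mu_i>0$, stepsizes $\alpha(k)\in(0,1]$, and initial estimates $\hat\theta_i(0)$. The initial estimates may be random if their second moments are finite.

**Algorithm 1.** At each time $k\ge0$ and for each $\ell$, sensor $i$ performs two steps.

*Combination:*
$$\bar\theta_i^\ell(k)=\sum_{j=1}^n a_{ij}(k)\hat\theta_j^\ell(k). \tag{5}$$

*Adaptation:*
$$\hat\theta_i^\ell(k+1)=\bar\theta_i^\ell(k)+\frac{\alpha(k)\delta_i(k)}{\mu_i+\delta_i(k)^2}\Big(\overline y_i^\ell(k)-\delta_i(k)\bar\theta_i^\ell(k)\Big). \tag{6}$$

## 4 Performance Analysis

### 4.1 Cooperative persistent excitation (PE) condition

**Definition 1.** The *cooperative PE condition* holds if, for some $\omega>0$ and some integer $T\ge1$,

$$\sum_{t=k}^{k+T-1}\sum_{i=1}^n\delta_i(t)^2\ge\omega\qquad\text{for all }k\ge0. \tag{7}$$

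### 4.2 Assumptions

**Assumption 1.**

1. Each $A(k)$ satisfies $A(k)\mathbf 1=\mathbf 1$ and has a positive diagonal. Its positive entries are at least $\underline a$, where $\underline a>0$ does not depend on $k$.
2. For some integer $h\ge0$, all the digraphs $\mathcal G(k,k+h)$ are strongly connected.
3. We have $\sup_{i,k}\|\phi_i(k)\|<\infty$, and (7) holds.
4. The sequence $\{\alpha(k)\}$ is non-increasing, and
$$0<\alpha(k)\le1,\qquad\sum_{k=0}^\infty\alpha(k)=\infty,\qquad\sum_{k=0}^\infty\alpha^2(k)<\infty. \tag{8}$$

This is Assumption 1 of Yan & Ishii (2023), without the requirement that the columns of $A(k)$ also sum to one.

### 4.3 Derivation of the error equations

Fix $\ell$. Let $\widetilde\theta_i(k)=\hat\theta_i^\ell(k)-\theta^\ell$ and $\widetilde\Theta(k)=[\widetilde\theta_1(k),\dots,\widetilde\theta_n(k)]'$. Define $g(k),\xi(k)\in\mathbb R^n$ by

$$g_i(k)=\frac{\alpha(k)\delta_i(k)^2}{\mu_i+\delta_i(k)^2}\in[0,1),\qquad \xi_i(k)=\frac{\delta_i(k)\,\overline w_i^\ell(k)}{\mu_i+\delta_i(k)^2}. \tag{9}$$

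Substituting (4) and (5) into (6) and using $A(k)\mathbf 1=\mathbf 1$, we obtain

$$\widetilde\Theta(k+1)=M(k)\widetilde\Theta(k)+\alpha(k)\xi(k),\qquad M(k)=\big(I-\operatorname{diag}g(k)\big)A(k). \tag{10}$$

For $k\ge s$, define the deterministic matrices

$$\Psi(k,s)=M(k-1)\cdots M(s),\qquad \Psi_A(k,s)=A(k-1)\cdots A(s),$$

where an empty product is $I$. The matrix $\Psi_A(k,s)$ is row stochastic, and $0\le M(t)\le A(t)$ for all $t$. Hence

$$0\le\Psi(k,s)\le\Psi_A(k,s),\qquad\|\Psi(k,s)\|_\infty\le1. \tag{11}$$

### 4.4 Convergence analysis

Put $H=(n-1)(h+1)$ and $\eta=\underline a^{H}$. The first lemma is classical in consensus theory (see Nedić & Ozdaglar (2009)), and a version of it is Lemma 5 of Yan & Ishii (2023). We include its proof.

**Lemma 1.** *Under Assumption 1(1)–(2), every entry of $\Psi_A(s+H,s)$ is at least $\eta$, for all $s\ge0$.*

**Proof.** Fix $j$ and let $S(k)=\{i:[\Psi_A(k,s)]_{ij}>0\}$. Then $S(s)=\{j\}$. Since the diagonal of $A(k)$ is positive, $S(k+1)$ consists of $S(k)$ together with its out-neighbors in $\mathcal G(k)$. If $S(k)\ne\mathcal V$, some edge of $\mathcal G(k,k+h)$ leaves $S(k)$, so $S(k+h+1)$ is strictly larger than $S(k)$. Therefore $S(s+H)=\mathcal V$.

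Each entry of $\Psi_A(s+H,s)$ is thus a positive sum of products of $H$ weights. Any nonzero product of this kind is at least $\underline a^H$. $\square$

The second lemma says that a gain $g_j(t)$ at any one sensor lowers every row sum $H$ steps later.

**Lemma 2.** *Under Assumption 1(1)–(2), for all $t\ge0$,*

$$\|\Psi(t+H+1,t)\|_\infty\le1-\eta\sum_{j=1}^n g_j(t). \tag{12}$$

**Proof.** We have $M(t)\mathbf 1=\mathbf 1-g(t)\ge0$. By (11) and then Lemma 1,

$$\Psi(t+H+1,t)\mathbf 1\le\Psi_A(t+H+1,t+1)\big(\mathbf 1-g(t)\big)\le\Big(1-\eta\sum_{j=1}^n g_j(t)\Big)\mathbf 1.\qquad\square$$

The following statement contains Theorem 1 of Yan & Ishii (2023).

**Theorem 1.** *Let the observations follow (1), with deterministic regressors and with noises satisfying (2). Under Assumption 1, the errors of Algorithm 1 satisfy, for each $\ell\in\{1,\dots,d\}$,*

$$\lim_{k\to\infty}\mathbb E\big[\widetilde\Theta(k)'\widetilde\Theta(k)\big]=0. \tag{13}$$

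**Proof.** *Step 1: past errors are forgotten.* We show that

$$\lim_{k\to\infty}\|\Psi(k,s)\|_\infty=0\qquad\text{for every }s\ge0. \tag{14}$$

Put $N=T+H$, $\underline\omega=\omega/(nT)$ and $c=\eta\,\underline\omega/(\max_i\mu_i+\underline\omega)$. Given $k$, condition (7) provides a time $t\in[k,k+T-1]$ and a sensor $j$ with $\delta_j(t)^2\ge\underline\omega$. For this pair, $\eta g_j(t)\ge c\,\alpha(t)\ge c\,\alpha(k+N)$.

Since $t+H+1\le k+N$, the product $\Psi(k+N,k)$ contains $\Psi(t+H+1,t)$ as a factor. By (11) and (12),

$$\|\Psi(k+N,k)\|_\infty\le1-c\,\alpha(k+N)\le e^{-c\,\alpha(k+N)}.$$

Multiplying over consecutive blocks of length $N$, and using (11) for the remaining factors, gives

$$\|\Psi(k,s)\|_\infty\le\exp\Big(-c\sum_{r=1}^m\alpha(s+rN)\Big)\qquad\text{for }k\ge s+mN.$$

By monotonicity, $N\sum_{r\ge1}\alpha(s+rN)\ge\sum_{t\ge s+N}\alpha(t)=\infty$. This proves (14).

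*Step 2: late noises contribute little.* By (3) and (9), $\xi_j(t)$ is a linear combination of $w_j(t-d+1),\dots,w_j(t)$. The coefficients are deterministic, and they are uniformly bounded because the regressors are. By (2), there is a constant $\sigma$ with $\|\xi_j(t)\|_{L_2}\le\sigma$ for all $j$ and $t$. Also $\mathbb E[\xi_j(t)\xi_j(\tau)]=0$ whenever $|t-\tau|\ge d$. Hence, for finitely many real numbers $b_t$,

$$\mathbb E\Big[\Big(\sum_tb_t\xi_j(t)\Big)^2\Big]\le\sigma^2\sum_{|t-\tau|<d}\frac{b_t^2+b_\tau^2}{2}\le(2d-1)\sigma^2\sum_tb_t^2. \tag{15}$$

Iterating (10) from time $s$ to time $k$ yields

$$\widetilde\theta_i(k)=\sum_{j=1}^n[\Psi(k,s)]_{ij}\,\widetilde\theta_j(s)+\sum_{j=1}^n\sum_{t=s}^{k-1}\alpha(t)[\Psi(k,t+1)]_{ij}\,\xi_j(t).$$

By (11), all entries of $\Psi$ lie in $[0,1]$. Apply the triangle inequality in $L_2$, and then (15) for each $j$:

$$\|\widetilde\theta_i(k)\|_{L_2}\le\|\Psi(k,s)\|_\infty\max_j\|\widetilde\theta_j(s)\|_{L_2}+n\sigma\Big((2d-1)\sum_{t=s}^\infty\alpha^2(t)\Big)^{1/2}. \tag{16}$$

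For fixed $s$, the maximum is finite by (10). So the first term tends to zero as $k\to\infty$, by (14). The second term does not depend on $k$ and tends to zero as $s\to\infty$, by (8). Therefore $\|\widetilde\theta_i(k)\|_{L_2}\to0$ for every $i$, which is (13). $\square$

**Remark 1.** In the Euclidean norm, an adaptation step helps only if the excited sensor carries a fair share of the error. This is why the original proof distinguishes errors near consensus from errors far from it. For a nonnegative matrix in the maximum norm, the worst vector is always $\mathbf 1$, at which every sensor carries the full error. Lemma 2 only has to test this one vector.

Step 2 uses two standard devices: restarting at a late time, and the variance bound (15) for finitely correlated sequences. It needs no rate in (14). The triangle inequality also removes the need to estimate the correlation between $\widetilde\Theta(s)$ and $\xi(s),\dots,\xi(s+d-2)$, which arises because DREM reuses measurements.

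**Remark 2.** The regressors may also be random, provided that they are independent of the noises and initial estimates taken together. Assumption 1(3) must then hold almost surely, with a nonrandom bound on the regressors. Indeed, Theorem 1 applies conditionally on the regressors. Inequality (16) with $s=0$ bounds the conditional mean-square error by a constant, and dominated convergence gives (13).

### 4.5 Extension to the adapt-then-combine (ATC) algorithm

The ATC estimator reverses the two steps. In vector form, it reads

$$\psi_i(k+1)=\hat\theta_i^A(k)+\frac{\alpha(k)\delta_i(k)}{\mu_i+\delta_i(k)^2}\Big(\overline y_i(k)-\delta_i(k)\hat\theta_i^A(k)\Big),\qquad
\hat\theta_i^A(k+1)=\sum_{j=1}^na_{ij}(k)\psi_j(k+1).$$

Yan & Ishii (2023, Corollary 1) state its convergence and omit the details. It follows from Theorem 1 by a shift of time.

**Corollary 1.** *Under the hypotheses of Theorem 1, $\hat\theta_i^A(k)\to\theta$ in mean square for every $i$.*

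**Proof.** Put $\psi_i(0)=\hat\theta_i^A(0)$ and $A(-1)=I$. The $\psi_i(k)$ are then the estimates of Algorithm 1 run with $A(k-1)$ in place of $A(k)$. These matrices satisfy Assumption 1(1)–(2) with $h+1$ in place of $h$. So $\psi_i(k)\to\theta$ in mean square, and the same holds for the convex combinations $\hat\theta_i^A(k)$. $\square$

### 4.6 A necessary and sufficient excitation condition

Lemma 2 also shows exactly how much excitation is needed. The resulting condition is a network version of the non-square-summability condition for DREM (Aranovskiy et al. (2017), Ortega et al. (2021)).

**Proposition 1.** *Let (1), (2) and Assumption 1(1)–(2) hold. Suppose that the regressors are deterministic and bounded, $0<\alpha(k)\le1$, and $\sum_k\alpha^2(k)<\infty$. Then Algorithm 1 satisfies (13) for all initial estimates if and only if*

$$\sum_{k=0}^\infty\alpha(k)\sum_{i=1}^n\delta_i(k)^2=\infty. \tag{17}$$

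**Proof.** Let $\gamma(k)=\sum_jg_j(k)$. The denominators in (9) lie between two positive constants, so (17) is equivalent to $\sum_k\gamma(k)=\infty$.

Suppose that this series diverges, and fix $s$. For some $r\in\{s,\dots,s+H\}$, the subseries $\sum_{m\ge0}\gamma(r+m(H+1))$ diverges. Applying Lemma 2 to the consecutive blocks of length $H+1$ that start at $r$ gives (14). Step 2 above then applies unchanged.

Suppose instead that the series converges. The numbers $q(k)=\max_jg_j(k)$ are summable and less than one, so $p=\prod_{k\ge0}(1-q(k))>0$. Take $\widetilde\Theta(0)=\mathbf 1$. Since $M(k)\ge0$ and $M(k)\mathbf 1\ge(1-q(k))\mathbf 1$, we get

$$\mathbb E[\widetilde\Theta(k)]=\Psi(k,0)\mathbf 1\ge p\mathbf 1\qquad\text{for all }k.$$

Thus (13) fails. $\square$

## 5 An Example with Feedback

Besides prescribed regressors, Yan & Ishii (2023) discuss regressors corrupted by Gaussian noise and regressors generated by feedback. The former are unbounded, so they lie outside Assumption 1(3). For the latter, the conclusion of Theorem 1 can fail, as we now show. That closed-loop data need special care in DREM is known; see Glushchenko & Lastochkin (2023).

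Take one sensor, with $d=2$, $\theta=0$, $\mu=1$, $\hat\theta(0)=0$ and $\alpha(k)=2/(k+2)$. Let $w(k)$ be i.i.d. standard Gaussian, so that $y(k)=w(k)$. Set

$$\phi(k)=\begin{cases}[0,\;1]', & k\text{ even},\\ [1,\;\operatorname{sgn}y(k-1)]', & k\text{ odd}.\end{cases}$$

The regressors are bounded, $\delta(0)=0$, and $\delta(k)=(-1)^{k+1}$ for $k\ge1$. Hence Assumption 1 holds on every sample path. For $k\ge1$, the quantity $z(k)=\delta(k)\overline y^1(k)$ equals

$$z(k)=\begin{cases}w(k-1)-w(k)\operatorname{sgn}w(k-2), & k\text{ even},\\ w(k)-|w(k-1)|, & k\text{ odd}.\end{cases}$$

Its mean is $0$ for even $k$ and $-\sqrt{2/\pi}$ for odd $k$. For $k\ge1$, the update (6) becomes $(k+2)\hat\theta^1(k+1)=(k+1)\hat\theta^1(k)+z(k)$, and $\hat\theta^1(1)=0$. Therefore

$$\mathbb E[\hat\theta^1(k)]=\frac1{k+1}\sum_{t=1}^{k-1}\mathbb E[z(t)]\longrightarrow-\frac1{\sqrt{2\pi}}\ne\theta^1.$$

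So Theorem 1 cannot be extended to all regressors that depend on past outputs.

## 6 Conclusion

We have reproved the mean-square convergence theorem of Yan and Ishii from the nonnegativity of the error transition matrix. The row-sum inequality (12) takes the place of the Lyapunov analysis, and the tail bound (16) takes the place of the stochastic approximation argument. For bounded deterministic regressors, the same two estimates cover row stochastic weights and non-Gaussian white noises, and they lead to the exact excitation condition (17).
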